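# Consistent and Conservative Learning under Primitive Formal Ordered Tree Systems Can Be NP-Hard with Two Edge Labels and Uncomputable with One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primitive Formal Ordered Tree System (pFOTS) is a logic program that generates ordered trees by replacing edges. Uchida et al. learn one rule, under a fixed pFOTS with at least two edge labels, from one positive example and membership queries. For the pFOTS generating all trees, positive data alone allow consistent and conservative learning in polynomial time. We determine how far the latter result extends when hypotheses are single rules. With two labels, consistent learning is NP-hard under a background of two facts and one three-edge rule. An NP oracle suffices under every one-predicate background with facts for two labels. With one label, we construct a fixed one-predicate background that has no computable conservative learner. The oracles that make it conservatively learnable are exactly those computing a complete consistent extension of Peano arithmetic. Under the same background, no algorithm learns from one positive example and membership queries.

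## 1 Introduction

Tree patterns describe the structure that documents such as XML files have in common, and a grammar can specify what their variables stand for. Uchida et al. [15] formalized this by the primitive Formal Ordered Tree System (pFOTS), a restriction of the Formal Graph System [16]. A fixed pFOTS serves as background knowledge, and one further rule is to be learned. For one predicate and at least two edge labels, they identify this rule from a positive example with $N$ edges and $O(N^2)$ membership queries. They leave the case of one label open.

For the background $\Gamma_{\mathcal{OT}}$ that generates all trees, the table in [15] records a result that needs neither queries nor a second label. The class is inferable from positive data in polynomial time over every alphabet [14]. In this paper we ask whether the same holds for other backgrounds. Firstly, we show that it holds for all one-predicate backgrounds with facts for two labels if and only if P = NP. Secondly, we show that with one label it fails unconditionally, since some background has no computable conservative learner. We also characterize the oracles such a learner needs. The construction settles the one-label question of [15] negatively as well. Throughout, hypotheses are single rules, as in [15].

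For learning from positive data, Angluin [1, 2] introduced the search for a minimal language containing the sample. Shinohara [13] solved this problem in polynomial time for regular patterns, and Fernau et al. [6] extended his method to many string pattern classes with efficient matching. Regular patterns are also learnable from one example and linearly many membership queries [11]. Angluin [2] constructed a learnable class with no conservative learner by diagonalization; see [9] for later work and for the role of the hypothesis space. Equivalence is known to be undecidable for sets of sentential forms when the grammars are part of the input [4], and for erasing patterns with repeated variables and regular constraints [12]. In our setting the grammar is fixed and has one nonterminal, and no variable is repeated.

## 2 Formal Ordered Tree Systems

Let $\Lambda$ be a finite alphabet of edge labels. We identify an ordered tree with the forest below its root. The term $c[f]$ denotes an edge labeled $c$ above the forest $f$, and we write $c$ if $f$ is empty. Juxtaposition lists siblings. A *piece* is a nonempty forest with a distinguished leaf, its *port*, which we mark by writing $\square$ below it.

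A *pattern* is a forest in which some edges are variables. Each variable has a predicate. All variables are distinct, although we write each of them as $x$. To replace a variable by a piece, identify its upper node with the root of the piece and its lower node with the port. The identified nodes keep the node labels of the pattern.

A primitive rule has one body atom for each variable, so we display only its head. A *background* $\Gamma$ is a finite set of primitive rules whose heads have ports. A *fact* has a single constant edge as its head, and every other head contains a variable. The sets $K_p$ of pieces are the least sets with the following property: replacing each variable in the head of a rule for $p$ by a piece of $K_q$, where $q$ is the predicate of that variable, gives a piece of $K_p$. A background with one predicate is a pFOTS.

In the notation of [15], the two pointer symbols of a background predicate mark the root and the port. In our constructions all other nodes carry one common label, so we omit node labels. The pointer pair of the target predicate consists of the root label and this common label.

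A *target rule* has a new predicate in its head and predicates of $\Gamma$ in its body. We identify it with its head $\pi$. Its language $L(\pi)$ consists of the trees obtained by replacing every variable by a piece of its predicate. We say that $\pi$ *covers* these trees. For fixed $\Gamma$ we use two elementary properties.

**(P1)** Only finitely many target rules cover a given tree, since replacement never decreases the number of edges.

**(P2)** Whether $\pi$ covers $t$ is in NP, since a shortest derivation of $t$ has length linear in its size.

Let $\Lambda_p$ be the set of labels of the one-edge pieces in $K_p$. We call $\Gamma$ *separated* if the sets $\Lambda_p$ are pairwise distinct and each has at least two elements. Every pFOTS with facts for two labels is separated. So is every background that satisfies Condition 2 of [15] and has no head consisting of a single variable.

## 3 Learning of Primitive Formal Ordered Tree Systems from Positive Data

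Fix $\Gamma$. A *text* for a target $\pi$ is an infinite sequence whose set of members is $L(\pi)$. A *learner* reads a text and, after each example, outputs a target rule or abstains. On every text for every target, its outputs must converge to one rule with the correct language.

A learner is *consistent* if it always outputs a rule covering the examples read so far. It is *conservative* if it replaces a rule only after reading an example that the rule does not cover. The class of target languages is *polynomial-time inferable from positive data* (PII) if it has a consistent and conservative learner whose time is polynomial in the size of the data read.

In the model OP & MQ, an algorithm receives one positive example, asks membership queries [3], and must halt with a rule for the target language. An equivalence query submits a target rule and returns either `yes` or a counterexample.

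Enumerate the Turing machines, starting from index 2. For $i=1,2$ let
$$W_i=\{n\ge2 : \text{machine } n \text{ halts on empty input with output } i\}.$$
An oracle is *separating* if it computes a set that contains $W_1$ and is disjoint from $W_2$. No computable oracle is separating. It is classical that the separating oracles are those computing a complete consistent extension of Peano arithmetic, and that some of them do not compute the halting problem [8].

Table 1 places our results beside the earlier ones.

**Table 1.** Learning one rule. The last two rows give the worst case over fixed backgrounds.

| Background | OP & MQ | Positive data, consistent and conservative |
|---|---|---|
| $\Gamma_{\mathcal{OT}}$ | $O(N^2)$ queries with two or more labels [15] | PII [14] |
| pFOTS with two or more labels, each having a fact | $O(N^2)$ queries [15] | NP-hard, and polynomial with an NP oracle [Th. 1, 2] |
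| pFOTS with one label | needs exactly the halting problem [Cor. 2] | needs exactly a separating oracle [Th. 3] |

**Theorem 1.** *Let $a,b\in\Lambda$ be distinct. Let $\Gamma_2$ be the pFOTS consisting of a fact for each label and one rule with head $a[a]\ x[\square]$.*

1. *It is NP-complete to decide whether some target rule covers a given finite set of trees. Unless P = NP, no consistent learner runs in polynomial time.*
2. *For every $n\ge2$, targets and examples with $O(n^2)$ edges force every consistent learner to change its rule $2^n-1$ times. They also force $2^n-1$ queries from every deterministic algorithm that has one positive example and only equivalence queries.*

**Theorem 2.** *Every fixed separated background has a consistent and conservative learner that runs in polynomial time with an NP oracle.*

**Corollary 1.** *Let $|\Lambda|\ge2$. The target languages are PII under every pFOTS with facts for two labels if and only if P = NP.*

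**Theorem 3.** *There is a pFOTS $\Gamma_1$ with one edge label such that the following are equivalent for every oracle $Z$.*

- *(a) Every background has a $Z$-computable consistent and conservative learner.*
- *(b) $\Gamma_1$ has a $Z$-computable conservative learner.*
- *(c) $Z$ is separating.*

*In particular, $\Gamma_1$ has no computable conservative learner.*

**Corollary 2.** *Under $\Gamma_1$, a $Z$-computable OP & MQ algorithm exists if and only if $Z$ computes the halting problem.*

Corollary 2 remains true if we add labels that $\Gamma_1$ never uses. Thus the relabeling step of [15] needs two labels that have facts.

### 3.1 Minimal Languages

A target rule is *minimal for* a set $S$ if it covers $S$ and no target rule covering $S$ has a strictly smaller language. Algorithm 1 is the standard learner based on this notion [1, 2].

> **Algorithm 1** *MINIMAL_pFOTS*
>
> **Input:** A text $t_1,t_2,\ldots$
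>
> **for** $j=1,2,\ldots$ **do**
> &emsp;**if** $j=1$ or $t_j\notin L(\pi)$ **then** $\pi:=$ a rule minimal for $\{t_1,\ldots,t_j\}$;
> &emsp;**output** $\pi$.

**Lemma 1.** *Algorithm 1 is a consistent and conservative learner.*

*Proof.* Only convergence needs proof. Every output covers $t_1$, and a discarded rule never returns. By (P1) there is a final rule, and its language contains the target language. The final rule is minimal for a set that the target covers, so the two languages are equal. ∎

*Proof of Theorem 2.* For an edge $e$ of a pattern, put $\Lambda(e)=\{c\}$ if $e$ is the constant $c$, and $\Lambda(e)=\Lambda_p$ if $e$ is a variable with predicate $p$. The smallest trees of $L(\pi)$ are exactly those obtained by giving each edge $e$ of $\pi$ a label from $\Lambda(e)$.

Among the rules covering $S$, choose $\pi$ with the most edges, as in [1]. Break ties by minimizing $\sum_e|\Lambda(e)|$. By (P2), prefix search with an NP oracle finds such a rule in polynomial time.

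Suppose that $\pi'$ covers $S$ and $L(\pi')\subseteq L(\pi)$. Comparing smallest trees shows that $\pi'$ has at least as many edges as $\pi$, hence equally many. The two patterns therefore have the same shape and node labels, and each label set of $\pi'$ is contained in the corresponding set of $\pi$. The tie-breaking makes these sets equal, and separation gives $\pi'=\pi$. So $\pi$ is minimal for $S$, and Lemma 1 applies. ∎

### 3.2 Two Edge Labels

We make each example act as a regular expression with optional letters. The reduction is in the spirit of the hardness results of Martens et al. [10] for intersections of such expressions.

*Proof of Theorem 1.* The pieces of $\Gamma_2$ are $D^j\,c[\square]$, where $D=a[a]$, $j\ge0$ and $c\in\Lambda$. The *shape* of a pattern is obtained by turning all its edges into variables, which can only enlarge its language. Define the trees and shapes
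$$C_0=b[a],\qquad C_1=b[\,b[a]\,a\,],\qquad C_?=b[\,a[a]\,a\,],$$
$$\mathbf 0=x[x],\qquad \mathbf 1=x[\,x[x]\,x\,].$$
Consider a sequence of the trees $C_0,C_1,C_?,D$ that does not end in $D$. The shapes covering it are exactly the words obtained by the independent replacements
$$C_0\mapsto\mathbf0,\qquad C_1\mapsto\mathbf1,\qquad C_?\mapsto\mathbf0\text{ or }\mathbf1,\qquad D\mapsto\mathbf0\text{ or the empty word}.$$

Consider clauses of $k\ge2$ literals over $n$ Boolean variables. Number the literals $1,\ldots,2n$ so that $2v-1$ and $2v$ are complementary. Put $p_j=(j+1)k$ and $m=(2n+3)k$.

Let $t_0$ be the sequence of $m$ trees with $C_0$ in the first $k$ and the last $k+1$ positions, $C_?$ in positions $p_1,\ldots,p_{2n}$, and $C_1$ elsewhere. The shapes covering $t_0$ correspond to the sets $I$ of literals: the shape $\sigma_I$ has $\mathbf1$ in position $p_j$ exactly when $j\in I$.

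For $d\le k$ and $y\in\{C_0,C_1,C_?\}^{m-d-1}$, consider the tree $D^d\,y\,D^d\,C_0$. A covering shape of length $m$ keeps $s$ of the leading copies of $D$ and $d-s$ of the trailing ones, for some $0\le s\le d$. These copies and the final $C_0$ fall on positions where every $\sigma_I$ has $\mathbf0$. Hence $\sigma_I$ covers the tree if and only if, for some such $s$, the word $y$ fits $\sigma_I$ starting at position $s+1$. We use two cases, in which all unspecified entries of $y$ are $C_?$.

- *The tree of a variable $v$.* Take $d=k$ and put $C_0$ at index $p_{2v-1}$. This entry can land on any position from $p_{2v-1}$ to $p_{2v}$, and those strictly between carry $\mathbf1$. So $\sigma_I$ covers the tree if and only if $\{2v-1,2v\}\not\subseteq I$.
- *The tree of a clause with literals $j_0,\ldots,j_{k-1}$.* Take $d=k-1$ and put $C_1$ at index $p_{j_h}-h$ for each $h$. Under the shift $s$, the entry with $h=s$ lands on $p_{j_s}$. Each other entry lands at distance between $1$ and $k-1$ from a literal position, where $\sigma_I$ has $\mathbf1$. So $\sigma_I$ covers the tree if and only if $I$ meets the clause.

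Let $S_0$ consist of $t_0$ and the trees of all variables.

(1) Take $k=3$, and add to $S_0$ the trees of the clauses of a 3-CNF formula. Some rule covers this set if and only if the formula is satisfiable. The problem is in NP by (P2), since a covering rule is no larger than an example. Given a polynomial-time consistent learner, run it on this set within its time bound. If the formula is satisfiable, the set begins a text, and the shape of the output yields a satisfying assignment. This decides 3-SAT.

(2) Take $k=n$. The targets are the $2^n$ shapes $\sigma_I$ in which $I$ is a total assignment. Let $t_I$ be the tree of the clause consisting of the literals outside $I$. All targets cover $S_0$, and all except $\sigma_I$ cover $t_I$.

Every rule covering $S_0$ has a shape $\sigma_J$ with $J$ contained in some total assignment $I$, so it misses $t_I$. Thus every rule misses a tree that at most one target misses, and we can use the adversary argument of [3]. Present $S_0$ to a consistent learner, and then repeatedly present a tree $t_I$ missed by its current rule. After $2^n-1$ changes, one target still covers all the data.

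Likewise, give $t_0$ as the positive example and answer each equivalence query by such a missed tree. After fewer than $2^n-1$ queries, two targets with different languages remain. ∎

Corollary 1 follows from Theorems 1 and 2.

### 3.3 One Edge Label

We construct a rule with two adjacent variables, at least one of which is needed. The first can be made a constant without changing the language exactly when $n\notin W_1$, and the second exactly when $n\notin W_2$. A conservative learner will have to choose correctly between them.

**Words as trees.** Let $\Lambda=\{a\}$. Number the letters of a finite alphabet by distinct positive integers $\nu(c)$. The letter $c$ stands for the tree $a[a^{\nu(c)}]$, an edge above $\nu(c)$ leaves. The dotted letter $\dot c$ stands for $x[a^{\nu(c)}]$. A *form* is a word of dotted and undotted letters.

Below we define a finite set $\mathcal B$ of forms and one more form $\gamma$. The pFOTS $\Gamma_1$ consists of the fact $a[\square]$ and the rules with heads
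$$\beta\ x[\square]\quad\text{and}\quad x[\square]\ \beta\qquad(\beta\in\mathcal B),\qquad\qquad \gamma\ x[\square].$$
Thus the forms of $\mathcal B$ can be inserted on either side of a dotted letter, but $\gamma$ only on its left.

Explicitly, an *instance* of a form replaces each $\dot c$ by a word $u\,c\,y$ with $u\in X$ and $y\in Y$. Here, recursively, $Y$ is the set of products of instances of forms in $\mathcal B$, and $X$ is the set of products of instances of forms in $\mathcal B\cup\{\gamma\}$. Empty products are allowed. We call $u$ and $y$ the *left gap* and *right gap* of $\dot c$. The language of a form is its set of instances. Note that $Y\subseteq X$ and $YX=X$.

**Computations.** Let $M_j$ be a Turing machine accepting $W_j$ in unary. Call a word *valid of type $(k,j)$* if it is
$$\mathsf B\,\mathsf U^k\,\#_j\,h,$$
where $h$ is an accepting computation of $M_j$ on input $k$, written with every second configuration reversed. Such a word exists if and only if $k\in W_j$, and then $k\ge2$. Let $\Delta$ be the alphabet of these words.

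For every Turing machine, the words that are not accepting computations in this format form a context-free language [7]. A pushdown automaton can also detect that the first configuration does not hold the input $k$. So the invalid words of $\Delta^+$ form a context-free language.

Every context-free language without the empty word has a grammar whose right-hand sides all begin and end with a terminal (double Greibach normal form [5]). Fix such a grammar for the invalid words, with nonterminals $A_2,\ldots,A_{R-1}$ and start symbol $A_2$.

**The forms.** Take new letters $o,1,2,3,4,\mathtt s,\mathtt e,\star$ and $\ell_j,r_j$ for $1\le j\le R$. Put $\lambda=\ell_1\cdots\ell_R$ and $\rho=r_R\cdots r_1$. Encode the letters of $\Delta$ by the *blocks*
$$\widehat{\mathsf B}=\lambda\,ooo\,\rho,\qquad \widehat{\mathsf U}=\lambda\,1234\,\rho,\qquad \widehat c=\lambda\,c\,\rho\quad\text{for all other }c.$$
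Encode the nonterminals by
$$\widehat A_j=\ell_1\cdots\ell_{j-1}\,\dot\ell_j\ r_j\cdots r_1,$$
and extend the encoding to words. The *check form* of a production $A_j\to\omega$ is $\widehat\omega$ with its first $j$ and last $j$ letters deleted. It begins with $\ell_{j+1}$ and ends with $r_{j+1}$.

For $i=1,2$ put
$$\tau_i=\dot{\mathtt e}\ \ \dot o^{\,4-i}\rho\ \ \lambda\,\dot1\,2\,\dot3\,4\,\rho\ \ \lambda .$$
The *jump forms* are the following, for $i,j\in\{1,2\}$:
$$
\begin{aligned}
&\text{(J1)}\quad 1234\,\rho\ \ \widehat{\#_j}\ \ \tau_i,\\
&\text{(J2)}\quad 4\,\rho\ \ \widehat{\mathsf U}\ \ \tau_i\ 123,\\
&\text{(J3)}\quad 4\,\rho\ \ \widehat{\#_j}\ \ \tau_i\ 123\qquad\text{if } j\ne i.
\end{aligned}
$$
Finally, let $\gamma=\mathtt s\,\dot{\mathtt e}$ and $\mathcal B=\mathcal B_0\cup\mathcal B_1\cup\mathcal B_2$, where

- $\mathcal B_0$ is the set of blocks;
- $\mathcal B_1$ consists of the check forms, the jump forms, and
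$$\mathtt s\,\mathtt e,\qquad \mathtt s\,\widehat A_2\,\mathtt e,\qquad \mathtt s\,\lambda,\qquad \mathtt s\,\lambda\,o,\qquad 34\,\rho\,\lambda\,\dot1\,2,\qquad \star\,;$$
- $\mathcal B_2=\{\dot{\mathtt s}\,\beta\,\dot{\mathtt e} : \beta\in\mathcal B_1\cup\{\gamma\}\}$.

This completes the definition of $\Gamma_1$.

An *item* is an instance of a form in $\mathcal B_0\cup\mathcal B_1$, or a word $\mathtt s\,u\,\mathtt e$ with $u\in X$. Every item lies in $X$. Every instance of a form in $\mathcal B_2\cup\{\gamma\}$ lies in $X\,\mathtt sX\mathtt e\,X$. By induction on length, every word of $X$ is therefore a product of items.

The forms in $\mathcal B_0\cup\mathcal B_1$ begin and end with undotted letters. Inspecting them gives two properties.

**(I1)** No item begins with $o$, $2$ or any $r_j$. No item ends with $\ell_j$ for $j<R$.

**(I2)** An item beginning with $\ell_1$ is a block. An item beginning with $\ell_{j+1}$, $j\ge2$, is an instance of the check form of a production of $A_j$.

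**Lemma 2.** *For $v\in\Delta^+$, the word $\widehat v$ is an instance of $\widehat A_2$ if and only if $v$ is invalid.*

*Proof.* If $A_j$ derives $v$, then $\widehat v$ is an instance of $\widehat A_j$. This follows by induction on the derivation, placing an instance of the check form of its first production in the right gap of $\dot\ell_j$.

Conversely, suppose that an instance of $\widehat A_j$ is a factor of a product of blocks. We show by induction on its length that it encodes a word derived from $A_j$.

In a product of blocks, $\ell_j$ is preceded by $\ell_{j-1}$. So the left gap of $\dot\ell_j$ is empty by (I1). The letter after $\ell_j$ is $\ell_{j+1}$ and not $r_j$, so the right gap is nonempty. By (I2), its first item is an instance of the check form of some production $A_j\to\omega$. This item ends with $r_{j+1}$ and is followed by $r_j$. By (I1), it is the whole gap.

The given word is thus an instance of $\widehat\omega$. Apply the induction hypothesis to the nonterminals of $\omega$. ∎

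**Lemma 3.** *Every item outside $Y$ equals $\mathtt s\,\widehat v\,\mathtt e$ for a valid word $v$.*

*Proof.* Such an item is $\mathtt s\,u\,\mathtt e$, where $u$ is a product of items. Suppose that one of them is not a block. The first such item is an instance of some $\beta\in\mathcal B_1\cup\{\gamma\}$. The part of $u$ before it lies in $Y$, and the part after it lies in $X$. Then $\mathtt s\,u\,\mathtt e$ is an instance of $\dot{\mathtt s}\,\beta\,\dot{\mathtt e}$ and lies in $Y$, a contradiction.

So $u=\widehat v$ for some $v\in\Delta^*$. If $v$ were empty or invalid, the item would be an instance of $\mathtt s\,\mathtt e$ or, by Lemma 2, of $\mathtt s\,\widehat A_2\,\mathtt e$. ∎

For $n\ge2$ define the target
$$\pi^n_0=\dot o\,\dot o\,\dot o\,\dot o\ \rho\ \ (\lambda\,\dot1\,234\,\rho)^{n-1}\ \ \lambda\,123\,\dot4\,\rho .$$
We call its $n$ factors $\lambda\cdots\rho$ its *units*. For $i=1,2$, let $\pi^n_i$ be obtained by removing the dot from the $(i+1)$-st letter. Clearly $L(\pi^n_i)\subseteq L(\pi^n_0)$.

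**Lemma 4.** *For $i=1,2$ and $n\ge2$, we have $L(\pi^n_i)=L(\pi^n_0)$ if and only if $n\notin W_i$.*

*Proof.* **Suppose that $n\notin W_i$.** Write a word of $L(\pi^n_0)$ as
$$w=u_0\,o\,u_1\,o\,u_2\,o\,u_3\,o\,y\ \rho\ z_1\cdots z_n,$$
where $u_0,\ldots,u_3\in X$, $y\in Y$, and $z_1,\ldots,z_n$ are instances of the units. If $u_i\in Y$, then $w\in L(\pi^n_i)$.

Otherwise, factor $u_i$ into items and take the first one outside $Y$. Lemma 3 gives
$$u_i=y'\ \mathtt s\ \lambda\,ooo\,\rho\ \ \widehat{\mathsf U}^{\,k}\ \widehat{\#_j}\ \widehat h\ \ \mathtt e\ u'$$
with $y'\in Y$, $u'\in X$ and $k\in W_j$. In particular $(k,j)\ne(n,i)$.

We match $w$ to $\pi^n_i$ in a new way. Keep the matching of the first $i$ letters $o$, and let the next gap be $y'\,\mathtt s\,\lambda\,o^{i-1}\in Y$. Match the remaining $4-i$ letters $o$ and the following $\rho$ to the rest of the displayed block $\lambda\,ooo\,\rho$. Then match the units to the copies of $\widehat{\mathsf U}$, with empty gaps, until the dotted letter of unit $q=\min(k,n)\ge2$ is reached.

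At this letter we jump back to the old matching. For every product $g$ of blocks, the word
$$g\ \mathtt e\ u'\,o\cdots o\,y\ \rho\ z_1\cdots z_{q-1}\ \lambda$$
is an instance of $\tau_i$, where the part from $\mathtt e$ onward is the corresponding factor of $w$. Indeed, put $g$ in the left gap of $\dot{\mathtt e}$, and put $q-2$ instances of $34\,\rho\,\lambda\,\dot1\,2$ in the left gap of $\dot3$.

Hence the part of $w$ between the current position and the old left gap of the dotted letter of $z_q$ is an instance of a jump form:

- of (J1) if $k<n$;
- of (J2) if $k>n$;
- of (J3) if $k=n$, since then $j\ne i$.

Prepend this part to the old left gap, and keep the old matching from there on. This shows that $w\in L(\pi^n_i)$.

**Suppose that $n\in W_i$.** Let $v$ be valid of type $(n,i)$, and put
$$w=o^i\ \mathtt s\,\widehat v\,\mathtt e\ o^{4-i}\rho\ \widehat{\mathsf U}^{\,n}.$$
Then $w\in L(\pi^n_0)$, because $\mathtt s\,\widehat v\,\mathtt e\in X$. Each of $\mathtt s$ and $\mathtt e$ occurs once in $w$. Assume that $w$ is an instance of $\pi^n_i$, and read it from left to right.

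By (I1), the first $i$ letters of $w$ are letters of the pattern itself. The next letter of the pattern is an undotted $o$, so the word before it is a nonempty member of $Y$. This word begins with an instance of some $\beta\in\mathcal B$, and that instance begins with $\mathtt s$.

The form $\beta$ is not $\mathtt s\,\mathtt e$, and by Lemma 2 it is not $\mathtt s\,\widehat A_2\,\mathtt e$. Suppose that $\beta\in\mathcal B_2$. Then $\widehat v=y\,g\,u$, where $y\in Y$ and $g$ is an instance of a form in $\mathcal B_1\cup\{\gamma\}$. The blocks form a prefix code, so repeated use of (I2) shows that $y$ consists of the first few blocks of $\widehat v$. Thus $g$ begins with $\ell_1$, which no form in $\mathcal B_1\cup\{\gamma\}$ does.

Therefore $\beta$ is $\mathtt s\,\lambda$ or $\mathtt s\,\lambda\,o$. By (I1), the remaining letters of the first block of $\widehat v$ are letters of the pattern itself. So the $n$ units must generate the rest of $w$, which begins with $\widehat{\mathsf U}^{\,n}\,\widehat{\#_i}$. We check from left to right that all their gaps are empty.

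- A nonempty left gap of $\dot1$ would begin with an instance of (J1). This requires a block $\widehat{\#_j}$ next, but in the first $n-1$ units the next block is $\widehat{\mathsf U}$.
- A nonempty left gap of $\dot4$ would begin with an instance of (J2) or (J3). The next block is $\widehat{\#_i}$, so the form is (J3) and contains $\tau_{i'}$ with $i'\ne i$. In $w$, the letter $\mathtt e$ is followed by $o^{4-i}\rho$, and by (I1) no item begins within this factor. Hence $i'=i$, a contradiction.
- A nonempty right gap would begin with $2$ or $r_R$, contrary to (I1).

So the units generate only $\widehat{\mathsf U}^{\,n}$ and do not exhaust $w$. Hence $w\notin L(\pi^n_i)$. ∎

**Lemma 5.** *A target rule with the same language as one of $\pi^n_0,\pi^n_1,\pi^n_2$ is one of these three rules.*

*Proof.* Let $\pi$ be such a rule. Every target language has a unique smallest tree, obtained by making all variables constant. So $\pi$ has the same shape as $\pi^n_0$. All its edges at depth two are constants, since otherwise inserting $\star$ would produce a tree of height three. Thus $\pi$ is a form with the same underlying word as $\pi^n_0$.

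Call a place in this word (between two letters, or at an end) *open* if inserting one $\star$ there gives a member of the language. The only inserted form of length one is $\star$. So a place is open exactly when a letter next to it is dotted.

The three rules have the same open places, and hence so has $\pi$. The letters with open places on both sides are exactly those dotted in $\pi^n_0$, so $\pi$ has no other dots. To keep all these places open, $\pi$ must have every dot in the units, the dots on the first and fourth $o$, and a dot on the second or third $o$. ∎

*Proof of Theorem 3.* (a) ⇒ (b) is immediate.

(b) ⇒ (c). Let $L_n=L(\pi^n_1)\cap L(\pi^n_2)$. Since $W_1$ and $W_2$ are disjoint, Lemma 4 shows that one of these two languages is $L(\pi^n_0)$. So $L_n$ equals the other and is a target language. By (P2), we can compute a text for $L_n$ from $n$.

Run the learner on this text until it first outputs one of $\pi^n_0,\pi^n_1,\pi^n_2$. This happens by Lemma 5. That rule covers the whole text, so a conservative learner never replaces it. Its language must therefore be $L_n$.

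If $n\in W_i$, Lemma 4 shows that $\pi^n_i$ is the only one of the three rules with language $L_n$. The set of those $n$ for which the output is $\pi^n_1$ is thus $Z$-computable, contains $W_1$, and is disjoint from $W_2$.

(c) ⇒ (a). Fix a background and an effective enumeration of all trees. Write $L\prec L'$ if the first tree in the symmetric difference of $L$ and $L'$ belongs to $L'$. This is a linear order that extends strict inclusion.

Given rules $\pi$ and $\pi'$, compute the index of a machine that searches for this first tree. It outputs $1$ if $L(\pi)\prec L(\pi')$ and $2$ if $L(\pi')\prec L(\pi)$. Select $\pi$ if the index lies in the separating set, and $\pi'$ otherwise. Whenever the languages differ, the smaller one is selected.

Given a sample $S$, list the rules covering it, using (P1) and (P2). Successive selections produce a rule whose language is $\prec$-least among them. This rule is minimal for $S$, and Lemma 1 applies. ∎

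*Proof of Corollary 2.* Suppose that a $Z$-computable algorithm exists. Give it the common smallest tree of $L(\pi^n_0)$ and $L(\pi^n_1)$, and answer its queries according to $L(\pi^n_1)$. It halts after finitely many queries. If the two languages agree on these queries, its output is correct for both, so they are equal. Otherwise they differ. By Lemma 4 this decides $W_1$, and hence the halting problem.

Conversely, list the rules covering the positive example. The halting problem decides which pairs of them have different languages. For each such pair, find a distinguishing tree and query it. Every listed rule that agrees with all the answers has the target language. ∎

## 4 Conclusions

We have determined how far polynomial-time inference from positive data extends beyond $\Gamma_{\mathcal{OT}}$ when hypotheses are single rules. It extends to all separated backgrounds exactly if P = NP. With one edge label, a fixed pFOTS can make conservative learning uncomputable. The worst cases of the two learning models also change order. With facts for two labels, few membership queries suffice while consistent learning from positive data is NP-hard. With one label, learning by membership queries requires a strictly stronger oracle than conservative learning from positive data.

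It remains open which individual backgrounds give PII classes. It is also open whether the bound $2^{\Omega(\sqrt N)}$ that Theorem 1(2) gives for trees with $N$ edges can be raised to $2^{\Omega(N)}$.

## References

1. Angluin, D.: Finding patterns common to a set of strings. J. Comput. Syst. Sci. 21(1), 46–62 (1980)
2. Angluin, D.: Inductive inference of formal languages from positive data. Information and Control 45(2), 117–135 (1980)
3. Angluin, D.: Queries and concept learning. Machine Learning 2(4), 319–342 (1988)
4. Blattner, M.: The unsolvability of the equality problem for sentential forms of context-free grammars. J. Comput. Syst. Sci. 7(5), 463–468 (1973)
5. Engelfriet, J.: An elementary proof of double Greibach normal form. Inf. Process. Lett. 44(6), 291–293 (1992)
6. Fernau, H., Manea, F., Mercaş, R., Schmid, M.L.: Revisiting Shinohara's algorithm for computing descriptive patterns. Theoretical Computer Science 733, 44–54 (2018)
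7. Hartmanis, J.: Context-free languages and Turing machine computations. In: Proc. Symposia in Applied Mathematics 19, pp. 42–51. AMS (1967)
8. Jockusch, C.G., Soare, R.I.: $\Pi^0_1$ classes and degrees of theories. Trans. Amer. Math. Soc. 173, 33–56 (1972)
9. Lange, S., Zeugmann, T., Zilles, S.: Learning indexed families of recursive languages from positive data: a survey. Theoretical Computer Science 397, 194–232 (2008)
10. Martens, W., Neven, F., Schwentick, T.: Complexity of decision problems for XML schemas and chain regular expressions. SIAM J. Comput. 39(4), 1486–1530 (2009)
11. Matsumoto, S., Uchida, T., Shoudai, T., Suzuki, Y., Miyahara, T.: An efficient learning algorithm for regular pattern languages using one positive example and a linear number of membership queries. IEICE Trans. Inf. & Syst. E103-D(3) (2020)
12. Nowotka, D., Wiedenhöft, M.: The equivalence problem of E-pattern languages with regular constraints is undecidable. arXiv:2411.07275 (2024)
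13. Shinohara, T.: Polynomial time inference of pattern languages and its application. In: Proc. 7th IBM Symposium on Mathematical Foundations of Computer Science, pp. 191–209 (1982)
14. Suzuki, Y., Shoudai, T., Uchida, T., Miyahara, T.: Ordered term tree languages which are polynomial time inductively inferable from positive data. Theoretical Computer Science 350(1), 63–90 (2006)
15. Uchida, T., Matsumoto, S., Shoudai, T., Suzuki, Y., Miyahara, T.: Learning of primitive formal systems defining labeled ordered tree languages via queries. In: Late Breaking Papers of ILP 2017
16. Uchida, T., Shoudai, T., Miyano, S.: Parallel algorithms for refutation tree problem on formal graph systems. IEICE Trans. Inf. & Syst. E78-D(2), 99–112 (1995)
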